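\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eb}{\boldsymbol{\beta}}
\newcommand{\ebo}{\boldsymbol{\beta}^0}
\newcommand{\ef}{\dot{\mathbf f}}
\newcommand{\eff}{\ddot{\mathbf f}}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\U}{\mathbf U}
\newcommand{\ba}{\mathbf a}
\newcommand{\D}{\mathcal D}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\\}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{Exact rate of convergence and a second-order accurate bootstrap for sequential change-point detection in a nonlinear model}
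\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear regression is fitted on $m$ historical observations and then monitored by the weighted CUSUM of its residuals, with weight exponent $\gamma\in[0,1/2)$. The null distribution of the test statistic is known to converge. For errors with $\nu>2$ moments we prove that the rate is $m^{-\kappa}$, where $\kappa=\min\{1/2,\ \nu/2-1,\ \nu(1/2-\gamma)\}$, and that this rate is optimal for every $\nu$ and $\gamma$. When $\kappa=1/2$ and the errors are non-arithmetic, we find the term of order $m^{-1/2}$. It depends on the error law only through a mean overshoot, and it always makes the asymptotic test conservative. We then give bootstrap critical values which remove this term, so that the type I error probability is $\alpha+o(m^{-1/2})$. Open-end and closed-end procedures are both covered.
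\end{abstract}

\section{Introduction}

We study how accurately the type I error probability can be controlled when the nonlinear model $Y_i=f(\X_i;\eb_i)+\varepsilon_i$ is monitored for a change of parameter. The parameter is estimated by least squares on $m$ historical observations. An alarm is raised when the cumulative sum (CUSUM) of the later residuals crosses a boundary.

This form of the sequential problem goes back to Chu et al.\ (1996). For the linear model, Horv\'ath et al.\ (2004) introduced the boundaries with exponent $\gamma\in[0,1/2)$ and found the limit law. Kirch (2008) and Hu\v{s}kov\'a and Kirch (2012) proposed bootstrap critical values, proved their consistency, and observed in simulations that they improve on the asymptotic ones. Ciuperca (2013) treated both tests for the nonlinear model. Later work concerns general parameters (G\"osmann et al., 2021), heavier weights and shorter delays (Ghezzi et al., 2024; Bastian and Kutta, 2025), and more general data (Boniece et al., 2026); see also the survey of Aue and Kirch (2024). The size guarantee in this literature has the form $\alpha+o(1)$. We know of no result which gives the exact order of the error, or proves that a bootstrap reduces it, even for the location model.

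More is known for a random walk with given mean and variance. Nagaev (1970) and Sakhanenko (1974) proved the rate $m^{-1/2}$ for the probability of staying between two Lipschitz curves which start away from the origin. Overshoot corrections were developed by Siegmund (1979); see Denisov et al.\ (2026) for recent work on the half-line. The closest result to ours is that of Keener (2013), who obtained the correction term for one smooth boundary, a smooth payoff and a fixed step distribution. These results do not cover the monitoring statistic. For $\gamma>0$ its two boundaries start at the origin with infinite slope, and this changes the rate. The horizon may be infinite, with a random drift arbitrarily close to the slope of a boundary. Moreover, the step distribution depends on the historical sample, and in the bootstrap it is discrete.

In this paper we sharpen the two null limit theorems of Ciuperca (2013), her Theorems 3.1 and 4.1(a), as follows.
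\begin{itemize}
\item With $\nu>2$ moments, the error of the limit law is $O(m^{-\kappa})$, where
\begin{equation}\label{kappa}
\kappa\equiv\min\{1/2,\ \nu/2-1,\ \nu(1/2-\gamma)\}.
\end{equation}
This order is attained for every $\nu$ and $\gamma$ (Theorem \ref{T1}).
\item When $\kappa=1/2$ and the errors are non-arithmetic, the asymptotic test has size $\alpha-\rho Jm^{-1/2}+o(m^{-1/2})$, with constants $\rho,J>0$ which we identify (Theorem \ref{T2} and Corollary \ref{C1}).
\item Under the same conditions a bootstrap test has size $\alpha+o(m^{-1/2})$ (Theorem \ref{T3}). No Cram\'er condition is needed, and three error moments suffice for $\gamma\le1/3$.
\end{itemize}
We also correct the expression of the limit law in the nonlinear case (Remark \ref{R1}). As in Keener (2013), the walk is compared with a solution of the heat equation. The main additional work is to control this comparison at the origin, at the end of the horizon and at infinity, uniformly in the step distribution. The effects of skewness and of estimation then cancel by parity, as they do for symmetric confidence intervals (Hall, 1992).

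Section 2 gives the model and the assumptions. Sections 3 and 4 treat the tests without and with bootstrapping, and Section 5 gives two examples. The proofs are in Section 6 and use lemmas collected in the Appendix.

\section{Model and notations}

Consider the model
\[
Y_i=f(\X_i;\eb_i)+\varepsilon_i,\qquad i=1,\dots,m+T_m,
\]
where $\eb_i$ belongs to a compact set $\Theta\subset\R^q$. For $i\le m$, $\eb_i$ equals an unknown interior point $\ebo$ of $\Theta$. The hypothesis $H_0$ is that $\eb_i=\ebo$ for all $i$, and $H_1$ is that the parameter changes at some time after $m$. The horizon $T_m$ may be infinite. We write $T=T_m/m$ and suppose that $T\to T_\infty\in(0,\infty]$. Thus $T\ge T_0$ for some constant $T_0>0$.

Let $\hat\eb_m$ be a least squares estimator computed on the first $m$ observations. Put $\hat\varepsilon_i=Y_i-f(\X_i;\hat\eb_m)$ and $\hat\sigma_m^2=(m-q)^{-1}\sum_{i\le m}\hat\varepsilon_i^2$. For $0\le\gamma<1/2$, let $g(t)=t^\gamma(1+t)^{1-\gamma}$. The detector and the test statistic are
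\[
\Gamma(m,k,\gamma)\equiv\frac{\sum_{i=m+1}^{m+k}\hat\varepsilon_i}{\sqrt m\,g(k/m)},\qquad
Z_\gamma(m)\equiv\frac1{\hat\sigma_m}\sup_{1\le k\le T_m}|\Gamma(m,k,\gamma)|.
\]
The gradient and the Hessian of $f$ in $\eb$ are denoted by $\ef$ and $\eff$, and
\[
\A\equiv\E[\ef(\X;\ebo)],\qquad\B\equiv\E[\ef(\X;\ebo)\ef^t(\X;\ebo)],\qquad\D\equiv(\A^t\B^{-1}\A)^{1/2}.
\]
We use the following assumptions.

\medskip\noindent
{\bf (A1)} The pairs $(\X_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $\X_i$, $\E\varepsilon_i=0$, $\E\varepsilon_i^2=\sigma^2>0$ and $\E|\varepsilon_i|^\nu<\infty$ for some $\nu>2$.\\
{\bf (A2)} $f(\x;\cdot)$ is continuous on $\Theta$ and of class $C^2$ on a closed ball $\mathcal V\subset\Theta$ centred at $\ebo$. There is a function $H$ with $\E H(\X)^{\max(\nu,4)}<\infty$ which bounds $|f(\x;\eb)-f(\x;\ebo)|$ on $\Theta$ and $\|\ef(\x;\eb)\|+\|\eff(\x;\eb)\|$ on $\mathcal V$.\\
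{\bf (A3)} $\E[f(\X;\eb)-f(\X;\ebo)]^2>0$ for $\eb\ne\ebo$, $\B$ is positive definite and $\A\ne0$.

\medskip\noindent For the second-order results we add:

\medskip\noindent
{\bf (A4)} $\nu\ge\max\{3,1/(1-2\gamma)\}$, and the law of $\varepsilon_1$ is non-arithmetic, that is, not concentrated on any set $d\mathbb Z$.

\medskip
The inequality in (A4) says exactly that $\kappa=1/2$. Compared with Ciuperca (2013), we require an i.i.d.\ design with the moment condition in (A2), and we state identifiability explicitly. We do not require $\eff$ to be bounded.

The number $\D$ is the $L^2$ norm of the projection of the constant 1 on the span of the coordinates of $\ef(\X;\ebo)$, so $0<\D\le1$. Let $\hat\D\in(0,1]$ be obtained by replacing $\A,\B$ by the historical sample means at $\hat\eb_m$. We put $\hat\D=1$ if this expression is zero or undefined.

Throughout, $h=m^{-1/2}$ and $\mu=\min(\nu,3)$, so that $h^{\mu-2}\le m^{-\kappa}$. We denote by $W$ a Wiener process, by $N$ an independent standard normal variable, and by $\phi_s$ the $\mathcal N(0,s)$ density. The set $\mathcal K$ is a compact interval in $(0,\infty)$. A law is \emph{standardized} if it has mean 0 and variance 1. The Wasserstein distance of order $\nu$ is $\mathcal W_\nu$; convergence in $\mathcal W_\nu$ means weak convergence together with uniform integrability of the $\nu$th powers. Constants $C$ do not depend on $m$ or $z$, and $C_z$ stands for a quantity of the form $C(1+|z|)^C$.

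\section{Test by weighted CUSUM, without bootstrapping}

Define
\[
\Psi(z,c,T)\equiv\PP\big[|W(t)+zt|\le cg(t)\text{ for }0<t<T\big],\qquad F(c,D,T)\equiv\E\Psi(DN,c,T).
\]
Put $F_m(c)=F(c,\D,T_m/m)$, and let $c_\alpha(D,T)$ be the $(1-\alpha)$ quantile of $F(\cdot,D,T)$, for $0<\alpha<1$.

\begin{theorem}\label{T1}
(i) Under (A1)--(A3) and $H_0$, with $\kappa$ given by (\ref{kappa}),
\[
\sup_{c\in\mathcal K}\big|\PP[Z_\gamma(m)\le c]-F_m(c)\big|\le Cm^{-\kappa}.
\]
The constant depends on the error law only through $\sigma$ and an upper bound for $\E|\varepsilon_1|^\nu$.\\
(ii) Let $\nu>2$ and $\gamma\in[0,1/2)$. Take $f(\x;\beta)=\beta$, $\Theta=[-1,1]$, $\beta^0=0$, $T_m\ge m$, and any $c$ with $F(c,1,T_\infty)>1/2$. There is a sequence of standardized error laws, with bounded $\nu$th absolute moments, along which
\[
\liminf_{m\to\infty}m^\kappa\big|\PP[Z_\gamma(m)\le c]-F_m(c)\big|>0.
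\]
\end{theorem}

\begin{remark}\label{R1}
\rm The process $W(t)+t\D N$ has the law of $(1+\D^2t)W(y)$, where $y=t/(1+\D^2t)$. Also $g(t)/(1+\D^2t)=y^\gamma(1+y-\D^2y)^{1-\gamma}$. Hence $F(\cdot,\D,T)$ is the distribution function of
\[
\sup_{0<y<1/(\D^2+1/T)}\frac{(1+y-\D^2y)^{\gamma-1}|W(y)|}{y^\gamma}.
\]
In Theorem 3.1 of the arXiv version of Ciuperca (2013), the factor $1+y-\D^2y$ has exponent 1 instead of $\gamma-1$. The discrepancy arises only in the last change of variable of her proof, and it disappears when $\D=1$.
\end{remark}

We now describe the term of order $m^{-1/2}$. Given $z,c,T$, let $b_\pm(t)=\pm cg(t)-zt$. We call the region between these curves the \emph{strip}. Let
\[
u(t,x)\equiv\PP\big[b_-(s)\le x+W(s-t)\le b_+(s)\text{ for all finite }s\in[t,T]\big],
\]
so that $u(0,0)=\Psi(z,c,T)$. Let $\tau_W$ be the first exit time of $W$ from the strip. With $u$ computed for the horizon $T_\infty$, put
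\begin{gather*}
J_\pm(z,c)\equiv\E\big[|u_x(\tau_W,W(\tau_W))|;\ \tau_W<T_\infty,\ W(\tau_W)=b_\pm(\tau_W)\big],\\
J(c)\equiv\E[J_+(\D N,c)+J_-(\D N,c)].
\end{gather*}
Derivatives on the boundary are taken from inside. For a standardized law $G$ with finite third moment, let $L_+$ and $L_-$ be the sizes of the first strict ascending and descending ladder heights of a walk with steps of law $G$. They have finite second moments. Put
\[
\rho_\pm\equiv\frac{\E L_\pm^2}{2\E L_\pm},\qquad\rho\equiv\frac{\rho_++\rho_-}2>0.
\]
For the normal law, $\rho\approx0.583$ (see Siegmund, 1979).

\begin{theorem}\label{T2}
Suppose (A1)--(A4) and $H_0$, and let $\rho$ correspond to the law of $\varepsilon_1/\sigma$. If $c_m\to c>0$, then $0<J(c)<\infty$ and
\[
\PP[Z_\gamma(m)\le c_m]=F_m(c_m)+\rho J(c)m^{-1/2}+o(m^{-1/2}).
\]
\end{theorem}

The correction depends on $f$ only through $\D$. It is unchanged when $\D$ is estimated.

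\begin{corollary}\label{C1}
Let $\hat c_\alpha=c_\alpha(\hat\D,T_m/m)$. Under (A1)--(A3) and $H_0$, the critical region $\{Z_\gamma(m)>\hat c_\alpha\}$ has probability $\alpha+O(m^{-\kappa})$. If (A4) also holds, this probability is
\[
\alpha-\rho J\big(c_\alpha(\D,T_\infty)\big)m^{-1/2}+o(m^{-1/2}).
\]
\end{corollary}

Given the historical data, the later residuals are i.i.d. The theorems therefore rest on two results for random walks. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ with standardized law $G$. Put $S_k=\xi_1+\dots+\xi_k$, $t_k=kh^2$, $x_k=hS_k$ and
\[
\tau\equiv\inf\{k\ge1:x_k\notin[b_-(t_k),b_+(t_k)]\},\qquad P_m(z,c,G)\equiv\PP[\tau>T_m].
\]
For $T_m=\infty$, the last event means $\tau=\infty$.

\begin{proposition}\label{P1}
Fix $\nu>2$, $M$ and $\mathcal K$. There is $\theta>0$ with the following property. For each fixed integer $k_0\ge0$, all large $m$, all $c\in\mathcal K$, $|z|\le\log^2m$ and all $G$ with $\E|\xi|^\nu\le M$,
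\[
\big|P_m(z,c,G)-\Psi(z,c,T)\,\PP[\tau>k_0]\big|\le C_z(h^{\mu-2}+\Lambda),
\]
where
\begin{equation}\label{Lam}
\Lambda\equiv\sum_{k=1}^m\PP\big[|\xi|>\theta m^{1/2-\gamma}\max(k,k_0)^\gamma\big]\le Cm^{-\kappa}\,\E\big[|\xi|^\nu;|\xi|>\theta m^{1/2-\gamma}\big].
\end{equation}
\end{proposition}

We take $k_0=0$ everywhere except in the proof of Theorem \ref{T1}(ii).

\begin{proposition}\label{P2}
Suppose $\kappa=1/2$. Let $z_m\to z$ and $c_m\to c>0$ with $|z|\ne c$. Let the standardized laws $G_m$ converge in $\mathcal W_\nu$ to a non-arithmetic law $G$. Then
\begin{equation}\label{exp}
\frac{P_m(z_m,c_m,G_m)-\Psi(z_m,c_m,T)}h\longrightarrow\rho_+J_+(z,c)+\rho_-J_-(z,c)+\frac{I(z,c)}6\int x^3\,dG(x),
\end{equation}
where $I(z,c)=\E\int_0^{\tau_W\wedge T_\infty}u_{xxx}(t,W(t))\,dt$. Moreover $J_++J_-+|I|\le C_z$.
\end{proposition}

The limit has the form found by Keener (2013) in his setting. By reflection, $J_+(z,c)=J_-(-z,c)$ and $I(-z,c)=-I(z,c)$. Consequently
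\begin{equation}\label{avg}
\text{the limit in (\ref{exp}), evaluated at $z=\D N$, has expectation }\rho J(c).
\end{equation}

\section{Test by weighted CUSUM, with bootstrapping}

By Theorem \ref{T2}, a resampling scheme has only to reproduce $\D$ and $\rho$. We therefore resample the monitoring period and represent the historical period by one normal variable. This scheme differs from those of Hu\v{s}kov\'a and Kirch (2012) and Ciuperca (2013), but we keep their sequential updating of the critical values. For $0\le k\le T_m$ we proceed as follows.
\begin{itemize}
\item Clip $\hat\varepsilon_1,\dots,\hat\varepsilon_{m+k}$ to the interval $[-\hat\sigma_m\log m,\hat\sigma_m\log m]$. Let $\hat G_{m,k}$ be their standardized empirical law, or the standard normal law if all the clipped values coincide.
\item Draw $\xi_1^*,\xi_2^*,\dots$ independently from $\hat G_{m,k}$, and an independent standard normal $N^*$. Let $F^*_{m,k}$ be the distribution function, given the data, of
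\[
Z^*\equiv\sup_{1\le l\le T_m}\frac{|\xi_1^*+\dots+\xi_l^*+lm^{-1/2}\hat\D N^*|}{\sqrt m\,g(l/m)}.
\]
\item Let $c_{m,k;\alpha}(\gamma)$ be the $(1-\alpha)$ quantile of any chosen convex combination of $F^*_{m,0},\dots,F^*_{m,k}$. In particular, one may use $F^*_{m,0}$ throughout.
\end{itemize}
The hypothesis $H_0$ is rejected if
\[
Z^{(b)}_{\gamma;\alpha}(m)\equiv\frac1{\hat\sigma_m}\sup_{1\le k\le T_m}\frac{|\Gamma(m,k,\gamma)|}{c_{m,k;\alpha}(\gamma)}>1.
\]

\begin{theorem}\label{T3}
a) Under (A1)--(A3) and $H_0$, the rejection probability is $\alpha+O(m^{-\kappa})$. If (A4) also holds, then
\[
\PP\big[Z^{(b)}_{\gamma;\alpha}(m)>1\big]=\alpha+o(m^{-1/2}).
\]
b) The critical values are bounded by a constant depending only on $\alpha$ and $\gamma$. Hence the power tends to 1 under every alternative for which $Z_\gamma(m)\to\infty$ in probability.
\end{theorem}

Together with Corollary \ref{C1}, this shows that under (A1)--(A4) the size error of the bootstrap test, divided by that of the asymptotic test, tends to zero.

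\section{Examples}

Take $X$ normal and nondegenerate in the two models simulated by Ciuperca (2013). In both, $\eff$ is unbounded in $x$, but (A2) holds for every $\nu$ with $H(x)=Ce^{C|x|}$.

The growth model $f(x;\eb)=b_1-e^{-b_2x}$ satisfies (A3). It has $\D=1$, because one coordinate of $\ef$ is constant.

The compartmental model $f(x;\eb)=b_1e^{-b_1x}+b_2e^{-b_2x}$ satisfies (A3) if $\Theta\subset\{b_1>b_2>0\}$. The coordinates $(1-b_jx)e^{-b_jx}$ of $\ef$ and the constant 1 are linearly independent, so $\D<1$. We take $X$ centred, which gives $\A\neq0$. The correction in Remark \ref{R1} matters for this model.

With normal errors, (A4) holds in both models for every $\gamma<1/2$. If only a bound on the fourth moment is known, the rate is $m^{-1/2}$ for $\gamma\le3/8$, whereas $\gamma=0.49$ gives $\kappa=0.04$.

\section{Proofs of the Theorems and Propositions}

For $0<t<T$, let $d(t,x)=\min_\pm|x-b_\pm(t)|$ and define the local scales
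\[
r(t,x)\equiv\frac t{1+\sqrt t+|x|},\qquad\ell(t,x)\equiv\min\{r(t,x),\ \sqrt{T-t}+d(t,x)\}.
\]
Their values at $(t_k,x_k)$ are $d_k,r_k,\ell_k$. We also put
\[
t_z=\tfrac14\min\{1,T_0,c^2/(32z^2)\},\qquad\vartheta=1/2-1/\mu,\qquad\bar\xi=1+|\xi|.
\]
The constant $\epsilon\in(0,1/4]$ is fixed and small, as required in Lemmas \ref{L2} and \ref{L3}. Let $\mathcal B(t)$ be the event that $|x_k|>cg(t_k)/8$ for some $k\ge k_0$ with $t_k\le t$.

\pf{Proposition \ref{P1}}
Let $y=|\xi|/(\theta m^{1/2-\gamma})$. If exactly $n\ge1$ integers $k\in[1,m]$ satisfy $k^\gamma<y$, then $y>1$ and $n=n^{\gamma\nu}n^{1-\gamma\nu}\le y^\nu m^{(1-\gamma\nu)^+}$. Taking expectations gives (\ref{Lam}).

Let $u_k=u(t_k,x_k)1_{\tau>k}$. If $T_m<\infty$, then $P_m=\E u_{T_m}$. Suppose $T_m=\infty$, and note that $t\le g(t)\le1+t$. If $|z|\ge c$, then $P_m=\Psi=0$, since the walk and $W$ oscillate. If $|z|<c$, the strong law gives $u(t_k,x_k)\to1$ a.s., so $P_m=\lim_k\E u_k$. It remains to sum the expected increments of $u_k$.

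\emph{Step 1: one increment.} For $k<\tau\wedge T_m$ and $\xi=\xi_{k+1}$, we write
\begin{equation}\label{dec}
u_{k+1}-u_k=hu_x\xi+\tfrac12h^2u_{xx}(\xi^2-1)+R_k+K_k,
\end{equation}
with derivatives evaluated at $(t_k,x_k)$. The first two terms have conditional mean zero. For $k\ge\tau$ we put $R_k=K_k=0$. Recall that $u_t=-u_{xx}/2$ in the strip and that $u=0$ outside it.

Call $k$ \emph{central} if $t_{k+1}\le t_z$ and $|x_k|\le cg(t_k)/8$. For central $k$ put $K_k=0$. Taylor's formula, first in $t$ and then in $x$, and Lemma \ref{L2}(iii) give
\begin{equation}\label{cen}
|R_k|\le C_z\big[(h\bar\xi)^\mu+1_{h|\xi|>cg(t_{k+1})/8}\big].
\end{equation}
When the indicator equals 1, we have simply bounded each term of (\ref{dec}).

For the other $k$, let $\lambda_k=h\bar\xi/\ell_k$ and use Lemma \ref{L2}(ii). If $\lambda_k>\epsilon$, put $K_k=0$; then $|R_k|\le C\lambda_k^2$. If $\lambda_k\le\epsilon$ and $\tau>k+1$, put $K_k=0$; then
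\begin{equation}\label{R}
R_k=\tfrac16h^3u_{xxx}(\xi^3-3\xi)+O(\lambda_k^4).
\end{equation}
If $\lambda_k\le\epsilon$ and $\tau=k+1$, define $R_k$ as the first term in (\ref{R}). By Lemma \ref{L2}(i), the crossed curve $b$ moves by at most $Ch^2/r_k\le C\epsilon h\le h$ during this step. So $d_k\le h\bar\xi$, and the overshoot $\Upsilon=|x_\tau-b(t_\tau)|/h$ is at most $\bar\xi$. Expanding the extension $\tilde u$ of Lemma \ref{L2}(ii), we get
\begin{equation}\label{K}
K_k=-\tilde u(t_\tau,x_\tau)+O(\lambda_k^4)=h\Upsilon|u_x(t_\tau,b(t_\tau))|+O(\lambda_k^2).
\end{equation}
In all three cases,
\begin{equation}\label{RK}
|R_k|\le C\lambda_k^\mu,\qquad|K_k|\le C\lambda_k1_{d_k\le h\bar\xi\le\epsilon\ell_k}.
\end{equation}

\emph{Step 2: the first observations.} Let $k_*=\lceil m^{1-\kappa/10}\rceil$ and $t_*=k_*/m$. For large $m$ we have $t_*<t_z/2$. Lemma \ref{L3}(i) and (\ref{Lam}) give
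\begin{equation}\label{Bt}
\PP[\mathcal B(t_*)]\le C(\Lambda+h^2),\qquad\PP[\mathcal B(t)]\le Ct^{10}\quad(t_*\le t\le1).
\end{equation}
Sum (\ref{dec}) from $k_0$ to $k_*$, stopping at the first index which is not central. Stopping changes the expectation by at most $\PP[\mathcal B(t_*)]$. Outside $\mathcal B(t_*)$ we also have $|u(t_{k_0},x_{k_0})-\Psi|\le C_z(t_{k_0}+|x_{k_0}|)$. Hence (\ref{cen}) gives
\begin{equation}\label{init}
\big|\E u_{k_*}-\Psi\,\PP[\tau>k_0]\big|\le C_z\big(t_*h^{\mu-2}+\Lambda+h^2+k_0h\big).
\end{equation}

\emph{Step 3: the terms $R_k$, $k\ge k_*$.} We have $\ell_k^{-\mu}\le r_k^{-\mu}+(\sqrt{T-t_k}+d_k)^{-\mu}$. First,
\[
\E[r_k^{-\mu};\ \tau>k,\ k\text{ not central}]\le C_z(1+t_k)^{-\mu/2}.
\]
For $t_{k+1}\le t_z$ this follows from $r_k\ge t_k/C$ and (\ref{Bt}). For $t_{k+1}>t_z$ it follows from $\E|x_k|^\mu\le Ct_k^{\mu/2}$.

Next, let $\omega(v)=\min\{v^{-\mu/2},v^{(1+\vartheta-\mu)/2}\}$. This function is decreasing and integrable on $(0,\infty)$, because $2<\mu\le3$. With $v=T-t_k\ge h^2$, we claim that
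\begin{equation}\label{om}
\E[(\sqrt v+d_k)^{-\mu};\ \tau>k]\le C_z\,\omega(v).
\end{equation}
This is clear for $v>T_0/2$. Otherwise the left side is at most $C\sum_{j\ge0}(2^j\sqrt v)^{-\mu}\PP[\tau>k,d_k\le2^j\sqrt v]$, and Lemma \ref{L3}(ii) applies. Therefore
\begin{equation}\label{sumR}
\sum_{k_*\le k<T_m}\E|R_k|\le C_z\Lambda+C_zh^{\mu}\sum_{k_*\le k<T_m}\big[(1+t_k)^{-\mu/2}+\omega(T-t_k)\big]\le C_z(\Lambda+h^{\mu-2}).
\end{equation}

\emph{Step 4: the terms $K_k$.} For $j\in\mathbb Z$, let $\mathcal S_j$ be the set of non-central indices $k_*\le k<\tau\wedge T_m$ with $2^j\le\ell_k<2^{j+1}$ and $d_k\le2^{j-1}$. In (\ref{RK}), integrate over the value $a$ of $\bar\xi$, which is independent of the past. For each $a$, apply Lemma \ref{L3}(iii) to $\{k\in\mathcal S_j:d_k\le ah\le\epsilon\ell_k\}$. We obtain
\begin{equation}\label{sumK}
\sum_{k\ge k_*}\E|K_k|\le C\sum_jh2^{-j}\,\E[\bar\xi^3;h\bar\xi\le2^j]\,\PP[\mathcal S_j\ne\emptyset]\le Ch^{\mu-2}\sum_j2^{j(2-\mu)}\PP[\mathcal S_j\ne\emptyset].
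\end{equation}
The last series is at most $C_z$ once we show that
\begin{equation}\label{Sj}
\PP[\mathcal S_j\ne\emptyset]\le\min\{1,C_z2^{j(1+\vartheta)}\}.
\end{equation}
Put $\lambda=2^{j+1}$. We may assume $\lambda\le1/C_z$, with $C_z$ as large as needed. An index $k\in\mathcal S_j$ satisfies $r_k<\lambda$ or $\sqrt{T-t_k}+d_k<\lambda$.

In the strip, $r(t,x)\ge\min(t,1)/C_z$. So in the first case $t_*\le t_k\le C_z\lambda\le t_z/2$ and $\mathcal B(C_z\lambda)$ occurs. By (\ref{Bt}), this has probability at most $C_z\lambda^{10}$.

In the second case $\lambda>h$. With $n=T_m-\lceil\lambda^2m\rceil$, we have $\tau>n$ and $d_n\le C_z\lambda+\max_{n\le i\le T_m}|x_i-x_n|$. The maximum is independent of the first $n$ steps and has $L^2$ norm at most $C\lambda$. By Lemma \ref{L3}(ii), the probability is at most $C_z\lambda^{1+\vartheta}$.

This proves (\ref{Sj}). The proposition follows from (\ref{init}), (\ref{sumR}) and (\ref{sumK}).\fin

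\pf{Proposition \ref{P2}}
We use the preceding proof with parameters $z_m,c_m,G_m$, and denote the corresponding function $u$ by $u^{(m)}$. Here $\mu=3$, and $\Lambda=o(h)$ by (\ref{Lam}). Thus (\ref{init}) is $o(h)$. For small $\delta>0$ let $\mathcal I=[\delta,\min(1/\delta,T_\infty-\delta)]$.

\emph{Step 1: times outside $\mathcal I$.} We show that
\begin{equation}\label{tail}
\lim_{\delta\to0}\limsup_{m\to\infty}h^{-1}\sum_{k_*\le k<T_m,\ t_k\notin\mathcal I}\E(|R_k|+|K_k|)=0.
\end{equation}
Since $|z|\ne c$, both $|b_\pm(t)|$ grow linearly. By the H\'ajek--R\'enyi inequality,
\begin{equation}\label{far}
\inf_{t_k>1/\delta}d_k\to\infty\quad\text{in probability as }\delta\to0,\text{ uniformly in large }m.
\end{equation}
For $R_k$, the bound (\ref{sumR}), restricted to the relevant indices, settles the ranges $t_k<\delta$ and $T-t_k<2\delta$. It also settles the part involving $(1+t_k)^{-3/2}$ for $t_k>1/\delta$. For the remaining part, use (\ref{far}) and dominated convergence in $v=T-t_k$, with the majorant (\ref{om}).

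For $K_k$, use (\ref{sumK}) with $\mathcal S_j$ restricted to $t_k\notin\mathcal I$. An index in $\mathcal S_j$ has $t_k\ge2^j$, $\sqrt{T-t_k}\ge2^{j-1}$ and $d_k\le2^{j-1}$. So by (\ref{far}) each term of the series tends to zero, and (\ref{Sj}) provides a summable majorant. This proves (\ref{tail}).

\emph{Step 2: the terms $R_k$ on $\mathcal I$.} Here $\ell_k$ is bounded below in the strip, and we use the decomposition (\ref{R})--(\ref{RK}) for every index, central or not. This does not change the expected increments.

A Wiener process which touches a smooth curve crosses it immediately. Together with $W(t)/t\to0$ and $|z|\ne c$, this gives $u^{(m)}\to u$ pointwise in the open strip. Map each strip affinely in $x$ onto $[-1,1]$. By Lemma \ref{L2} and the Arzel\`a--Ascoli theorem, the space derivatives up to order three converge uniformly over $\mathcal I$, up to the boundary. By Donsker's theorem and Lemma \ref{L3}(i), the walk, its exit time and its exit side converge jointly to those of $W$ on bounded time intervals. Since $|\xi|^3$ is uniformly integrable, (\ref{R}) and (\ref{RK}) yield
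\begin{equation}\label{limR}
h^{-1}\sum_{t_k\in\mathcal I}\E R_k\to\frac16\int x^3dG(x)\ \E\int_{\mathcal I}u_{xxx}(t,W(t))1_{\tau_W>t}\,dt.
\end{equation}

\emph{Step 3: the overshoot.} Let $\Upsilon_\pm(a)$ be the overshoot of a $G$-walk beyond the level $\pm a$. Its ladder heights are non-arithmetic. By the renewal theorem (Feller, 1971, Chapters XI--XII), $\Upsilon_\pm(a)$ converges in law, as $a\to\infty$, to a variable $\Upsilon_\pm$ with density $\PP[L_\pm>y]/\E L_\pm$, $y>0$. Its mean is $\rho_\pm$.

Fix $1<a_0<a_1$. Let $\varsigma$ be the first index with $t_k\ge\delta$ at which $d_k\le a_1h$ or $k\ge\tau$. The probability that $d_k\le a_1h$ at the first index with $t_k\ge\delta$ tends to zero. Consider a step during $\mathcal I$ which starts at distance more than $a_1h$ from the curves, and ends outside the strip or at distance less than $a_0h$. It satisfies $a_1<d_k/h\le a_0+\bar\xi$. Steps before exit with $h(a_0+\bar\xi)>\epsilon\ell_k$ occur during $\mathcal I$ with probability $O(mh^3)=o(1)$. So Lemma \ref{L3}(iii) bounds the probability of a step of the kind considered by
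\[
C\,\E[(a_0+\bar\xi)^2;\ a_0+\bar\xi>a_1]+o(1)\le Ca_0^3/a_1+o(1).
\]
Apart from these events, an exit during $\mathcal I$ is preceded by $\varsigma<\tau$ with $a=d_\varsigma/h\in[a_0,a_1]$.

Couple any fixed number of steps after $\varsigma$ with those of a $G$-walk, so that the differences tend to zero in probability. During these steps the curves move by $o(h)$. The $G$-walk passes the levels $\pm(a_1+1)$ in an a.s.\ finite time. Hence $t_\tau-t_\varsigma\to0$ in probability, and the exit is through the nearer curve with probability tending to 1. For $0<2\eta<\min(y,1)$ and uniformly in $a\in[a_0,a_1]$,
\[
\PP[\Upsilon_\pm(a-\eta)>y+2\eta]-o(1)\le\PP[\Upsilon>y\mid\xi_1,\dots,\xi_\varsigma]\le\PP[\Upsilon_\pm(a+\eta)>y-2\eta]+o(1),
\]
where the sign is that of the nearer curve. Let $m\to\infty$, $a_1\to\infty$, $a_0\to\infty$ and $\eta\to0$, in this order. It follows that, given the exit side, the overshoot is asymptotically independent of the exit time and distributed as $\Upsilon_\pm$.

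At most one $K_k$ is nonzero. As in (\ref{sumK}), steps with $\bar\xi>a$ contribute at most $C\E[\bar\xi^3;\bar\xi>a]$ to $h^{-1}\sum_{t_k\in\mathcal I}\E|K_k|$, and the other steps have $|K_k|\le Cah$. Thus $h^{-1}\sum_{t_k\in\mathcal I}K_k$ is uniformly integrable. By (\ref{K}),
\begin{equation}\label{limK}
h^{-1}\sum_{t_k\in\mathcal I}\E K_k\to\sum_\pm\rho_\pm\E\big[|u_x(\tau_W,W(\tau_W))|;\ \tau_W\in\mathcal I,\ W(\tau_W)=b_\pm(\tau_W)\big].
\end{equation}

The estimates leading to (\ref{sumR}) also bound $h^2\sum_{k\ge k_*}\E[|u^{(m)}_{xxx}(t_k,x_k)|;\tau>k]$ by $C_z$. So the integral defining $I$ converges absolutely and $|I|\le C_z$. Exits from central indices contribute $o(1)$ to (\ref{limK}), since they require a step of order $1/h$. Hence (\ref{sumK}) gives $J_\pm\le C_z$. Letting $\delta\to0$ in (\ref{tail}), (\ref{limR}) and (\ref{limK}) completes the proof.\fin

\pf{Theorem \ref{T1}(i), Theorem \ref{T2} and Corollary \ref{C1}}
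We treat two thresholds together. The first is a deterministic $\tilde c=c_m\in\mathcal K$. The second is $\tilde c=\hat c_\alpha+y_m$, with deterministic $y_m\to0$; in this case we put $c_m=c_\alpha(\D,T)+y_m$. We prove
\begin{equation}\label{main}
\PP[Z_\gamma(m)\le\tilde c]=F_m(c_m)+
\begin{cases}O(m^{-\kappa})&\text{under (A1)--(A3)},\\ h\rho J(c)+o(h)&\text{under (A1)--(A4), if }c_m\to c.\end{cases}
\end{equation}

Given the historical sample, let $s_m$ be the standard deviation of $\hat\varepsilon_{m+1}$, let $hs_mz_m$ be its mean, and let $G_m$ be its standardized law. With $c'=\tilde c\,\hat\sigma_m/s_m$, the conditional probability of $\{Z_\gamma(m)\le\tilde c\}$ is exactly $P_m(z_m,c',G_m)$.

We use the notation of Lemma \ref{L4}. On $\Omega_m$ we have $|z_m|\le C\|\U\|$, and the $\mathcal W_\nu$ distance from $G_m$ to the law of $\varepsilon_1/\sigma$ is at most $Ch\log m$. Proposition \ref{P1} and Lemma \ref{L4}(i) give
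\begin{equation}\label{m1}
\E[P_m(z_m,c',G_m)-\Psi(z_m,c',T);\ \Omega_m]=O(m^{-\kappa}).
\end{equation}
Under (A4), the integrand divided by $h$ is uniformly integrable, and $(z_m,c')$ converges in law to $(\D N,c)$. By Proposition \ref{P2}, the extended continuous mapping theorem and (\ref{avg}), the left side of (\ref{m1}) is then $h\rho J(c)+o(h)$.

It remains to show that
\begin{equation}\label{m2}
\E[\Psi(z_m,c',T);\ \Omega_m]=F_m(c_m)+O(h^{\mu-2}),
\end{equation}
with remainder $o(h)$ under (A4). Put $V=V_1/2+aV_2$, where $a=0$ for the first threshold and $a=\partial_D\log c_\alpha(\D,T_\infty)$ for the second. Taylor's formula and Lemmas \ref{L1} and \ref{L4} give $c'=c_m(1+V+e)$ on $\Omega_m$. Here $|V+e|\le1/4$ if $\delta$ in Lemma \ref{L4} is small, and
\[
\E[|e|;\Omega_m]\le C\,\E|V_1|^{\mu/2}+o(h).
\]
For the first threshold the last term is $O(h^2)$, uniformly in the error law. By (\ref{vbe}), the right side is $O(h^{\mu-2})$, and $o(h)$ under (A4).

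With $\psi$ as in Lemma \ref{L5}, we have $\Psi(z_m,c',T)=\psi(\zeta+hQ_m,V+e)$ on $\Omega_m$. Since $\psi$ is Lipschitz, we may delete $e$, and deleting $hQ_m$ costs $O(h)$. More precisely, under (A4), Lemmas \ref{L1} and \ref{L4}(ii) give
\[
h^{-1}\E[\psi(\zeta+hQ_m,V)-\psi(\zeta,V);\ \Omega_m]\to\E[\Psi_z(L(\mathbf N),c,T_\infty)\,Q(\mathbf N)].
\]
This limit is zero, because the integrand is odd in $\mathbf N$. Lemma \ref{L5} and the bound on $\PP[\Omega_m^c]$ now give (\ref{m2}), and hence (\ref{main}).

Finally, $J(c)<\infty$ by Proposition \ref{P2}. For $|z|<c$, the function $u$ is positive in the open strip, so $u_x\ne0$ on the curves by Hopf's boundary lemma. Also $\PP[\tau_W<T_\infty]>0$. Thus $J(c)>0$.\fin

\pf{Theorem \ref{T1}(ii)}
If $\kappa=1/2$, apply Theorem \ref{T2} with normal errors. Two cases remain.

Suppose $\kappa=\nu/2-1<1/2$. Let $\varepsilon_i=N_i+\lambda\sqrt m\,\delta_i$, with all variables independent. The $N_i$ are standard normal, and $\delta_i$ equals $\pm1$ with probability $p/2$ each and 0 otherwise, where $p=(\lambda\sqrt m)^{-\nu}$. The $\nu$th moments are bounded and the variance tends to 1. Outside an event of probability $O(1/m)$, the estimator is the sample mean. We may therefore use the sample mean, which makes the statistic scale invariant, so standardizing the errors has no effect.

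Let $P_0=F_m(c)+O(h)$ be the probability of $\{Z_\gamma(m)\le c\}$ for normal errors. Condition on all the $\delta_i$. If $\delta_1=\dots=\delta_{2m}=0$, then $\hat\sigma_m$ is independent of the CUSUM process, which is a centred Gaussian process plus a deterministic shift. By Anderson's inequality, the conditional probability is at most $P_0$. Suppose instead that exactly one of $\delta_1,\dots,\delta_{2m}$ is nonzero, with index above $m$. Then the term $k=m$ bounds the conditional probability by some $\eta_\lambda$, which tends to zero as $\lambda\to\infty$, uniformly in $m$. Therefore
\[
\PP[Z_\gamma(m)\le c]\le P_0+mp\,(1+\eta_\lambda-2P_0)+O((mp)^2+1/m).
\]
Choose $\lambda$ with $\eta_\lambda<2F(c,1,T_\infty)-1$. Since $mp=\lambda^{-\nu}m^{-\kappa}$, the assertion follows.

Suppose now that $\kappa=\nu(1/2-\gamma)<\min(1/2,\nu/2-1)$. Then $\gamma>0$ and $h^{\mu-2}=o(m^{-\kappa})$. Let $\lambda_m=3cm^{1/2-\gamma}$ and $p=\lambda_m^{-\nu}$. Take symmetric errors with $|\varepsilon_i|=\lambda_m$ with probability $p$ and $|\varepsilon_i|=v_m$ otherwise, where $v_m\to1$ makes the variance 1. In the preceding proof, $G_m$ is this law. Choose $k_0\ge1$ with $\theta k_0^\gamma\ge3c$, so that $\Lambda=0$. On $\Omega_m$, for large $m$, a first step of size $\lambda_m$ leaves the strip. Hence $\PP[\tau>k_0]\le1-p$. Proposition \ref{P1} and (\ref{m2}) give
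\[
\PP[Z_\gamma(m)\le c]\le(1-p)F_m(c)+O(h^{\mu-2}),
\]
where $p=(3c)^{-\nu}m^{-\kappa}$.\fin

\pf{Theorem \ref{T3}}
a) We have $F^*_{m,k}(x)=\int P_m(\hat\D v,x,\hat G_{m,k})\phi_1(v)\,dv$. Let $G$ be the law of $\varepsilon_1/\sigma$, $c=c_\alpha(\D,T_\infty)$ and $F'=\partial_cF(c,\D,T_\infty)>0$.

Suppose (A4), and put $y=-\rho J(c)/F'$. Take deterministic $D_m\to\D$, $c_m\to c$, and standardized $G_m\to G$ in $\mathcal W_\nu$. Propositions \ref{P1} and \ref{P2}, dominated convergence and (\ref{avg}) give
\[
\E P_m(D_mN,c_m,G_m)=F(c_m,D_m,T)+h\rho J(c)+o(h).
\]
For $\eta>0$ and $c_m=c_\alpha(D_m,T)+(y\pm\eta)h$, the right side equals $1-\alpha\pm\eta hF'+o(h)$. For large $m$, the $(1-\alpha)$ quantile therefore lies between these two values of $c_m$. As the sequences were arbitrary, this holds uniformly over any shrinking neighbourhoods of $\D$ and $G$.

By Lemmas \ref{L4} and \ref{L6}, there are such neighbourhoods which contain $\hat\D$ and all the $\hat G_{m,k}$ with probability $1-o(h)$. The quantile of a convex combination lies between the extreme quantiles of its components. So, with probability $1-o(h)$,
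\[
\sup_k|c_{m,k;\alpha}(\gamma)-\hat c_\alpha-yh|\le\eta h.
\]
Up to $o(h)$, the rejection probability thus lies between the two numbers $\PP[Z_\gamma(m)>\hat c_\alpha+(y\pm\eta)h]$. By (\ref{main}) they equal $\alpha\mp\eta hF'+o(h)$. Since $\eta$ is arbitrary, the second assertion follows.

Without (A4), the same argument with Proposition \ref{P1} alone gives $\sup_k|c_{m,k;\alpha}(\gamma)-\hat c_\alpha|\le Cm^{-\kappa}$ with probability $1-O(m^{-\kappa})$. The first line of (\ref{main}) then gives the first assertion.

b) We have $\hat\D\le1$, $t\le g(t)$ and $m^{-1}\sum_{l\ge1}g(l/m)^{-2}\le\int_0^\infty g^{-2}=(1-2\gamma)^{-1}$. By the H\'ajek--R\'enyi inequality,
\[
1-F^*_{m,k}(2x)\le\frac1{(1-2\gamma)x^2}+\PP[|N|>x]
\]
for all data, which bounds the quantiles.\fin

\section{Appendix}

We use the following classical bounds for standardized steps with $\E|\xi|^\nu\le M$ (see Petrov, 1995, and Fuk and Nagaev, 1971). They are the Marcinkiewicz--Zygmund, Kolmogorov--Rogozin, nonuniform Berry--Esseen and Fuk--Nagaev inequalities:
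\begin{gather}
\E|S_n|^\mu\le Cn^{\mu/2},\qquad\sup_x\PP[x\le S_n\le x+a]\le C(1+a)/\sqrt n,\label{cl1}\\
|\PP[S_n\le x\sqrt n]-\PP[N\le x]|\le Cn^{1-\mu/2}(1+|x|)^{-\mu},\label{cl2}\\
\PP[\max_{k\le n}|S_k|>a]\le C_p\big(n\PP[|\xi|>\theta_pa]+(n/a^2)^p\big).\label{cl3}
\end{gather}
In (\ref{cl3}), $p\ge1$ is arbitrary and $C_p,\theta_p>0$ depend only on $p$. If $V$ is the mean of $m$ independent copies of a centred variable $\chi$, then
\begin{equation}\label{vbe}
\E|V|^{\mu/2}\le2h^{\mu-2}\E|\chi|^{\mu/2},\qquad\E|V|^{\mu/2}=o(h^{\mu-2})\ \text{ for fixed }\chi\in L^{\mu/2}.
\end{equation}
These are the von Bahr--Esseen inequality and the theorem of Pyke and Root (1968).

We also use the local Schauder estimates (Ladyzhenskaya et al., 1968, Chapter IV). Consider a bounded solution of the heat equation in a box, or on one side of a smooth curve $x=b(t)$ on which it vanishes continuously. In a smaller box, away from the parabolic boundary of the first, the solution is smooth up to the curve. Each derivative there is bounded in terms of the supremum of the solution and bounds on finitely many derivatives of $b$.

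\subsection{Lemmas for Section 3}

\begin{lemma}\label{L1}
The function $\Psi$ is even in $z$ and Lipschitz in $(z,c)\in\R\times\mathcal K$, uniformly in $T\in[T_0,\infty]$. On $\{|z|\ne c\}$, its gradient in $(z,c)$ exists and is continuous in $(z,c,T)$. The functions $F$ and $c_\alpha$ are smooth in $c>0$, $D>0$ and $s=T/(1+T)\in(0,1]$, and $\partial_cF>0$.
\end{lemma}

\pf{Lemma \ref{L1}}
In the time $v=t/(1+t)$, the process $(W(t)+zt)/(1+t)$ is a Brownian bridge from 0 to $z$ on $[0,1]$. The constraint is that its modulus stays below $cv^\gamma$. Let $\pi(s,y,c)$ be the probability that a bridge from 0 to $y$ on $[0,s]$ obeys this constraint. Conditioning on the position at time $s$ gives
\[
\Psi=\E\,\pi\big(s,sz+\sqrt{s(1-s)}N,c\big),\qquad F=\int_{-cs^\gamma}^{cs^\gamma}\pi(s,y,c)\,\phi_{s(1-s)+D^2s^2}(y)\,dy.
\]
By scaling, $\pi(s,y,c)=\pi(\lambda^2s,\lambda y,1)$ with $\lambda=c^{-1/(1-2\gamma)}$. The function $\pi(s,y,1)\phi_s(y)$ is the density of $W$ killed at $|y|=s^\gamma$. It solves the heat equation and vanishes continuously on these curves for $s>0$. Hence $\pi$ is smooth on $\{|y|\le cs^\gamma,\ s>0,\ c>0\}$, and vanishes for $|y|\ge cs^\gamma$. The assertions on $\Psi$ and the smoothness of $F$ follow by dominated convergence.

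Gaussian measures are log-concave, so $\log F$ is concave in $c$. It is finite, negative, nondecreasing and tends to 0. Its derivative therefore never vanishes. The implicit function theorem gives the smoothness of $c_\alpha$.\fin

\begin{lemma}\label{L2}
Let $c\in\mathcal K$, and let $(t,x)$ be in the closed strip with $0<t<T$. Write $r=r(t,x)$, $\ell=\ell(t,x)$ and $\mathcal Q(a)=[t,t+a^2]\times[x-a,x+a]$.\\
(i) If a curve $b\in\{b_+,b_-\}$ meets $\mathcal Q(r)$, then $|b^{(j)}|\le C_jr^{1-2j}$ on $[t,2t]$ for $j\ge1$.\\
(ii) For $\epsilon$ small enough, there is a function $\tilde u$ on $\mathcal Q(\epsilon\ell)$, equal to $u$ in the strip up to time $T$, with $|\partial_t^i\partial_x^j\tilde u|\le C\ell^{-2i-j}$ for $i+j\le4$.\\
(iii) On $\{0<t\le t_z,\ |x|\le cg(t)/4\}$ we have $|\partial_t^i\partial_x^ju|\le C_z$ for $i+j\le4$. Moreover $u(t,0)\to\Psi(z,c,T)$ as $t\downarrow0$.
\end{lemma}

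\pf{Lemma \ref{L2}}
(i) A computation gives $tb_\pm'(t)-b_\pm(t)=\mp c(1-\gamma)(t/(1+t))^\gamma$. Hence $|(b/t)'|\le c/t^2$ and $|b'|\le(|b|+c)/t$. Differentiating the identity gives $|b^{(j)}|\le C_jt^{-j}$ for $j\ge2$. At some point of $[t,2t]$ we have $|b|\le|x|+\sqrt t$, so $|b'|\le C(1+\sqrt t+|x|)/t=C/r$ on the whole interval. For $j\ge2$, use $r^{2j-1}\le t^j$, which follows from $r\le\min(t,\sqrt t)$.

(ii) Suppose no curve meets $\mathcal Q(2\epsilon\ell)$. Then $u$, continued by 1 after time $T$, solves $u_t+u_{xx}/2=0$ in this box, and the interior estimates apply.

Otherwise (i) gives $d(t,x)\le2\epsilon\ell+C\epsilon^2\ell\le\ell/2$, so $\sqrt{T-t}\ge\ell/2$. The width of the strip is $2cg(t)\ge2c\sqrt t\ge2c\ell$. For small $\epsilon$, the box $\mathcal Q(8\epsilon\ell)$ thus ends before $T$ and misses the other curve. After parabolic rescaling by $\ell$, the first curve has bounded derivatives by (i). The boundary estimates give the stated bounds inside the strip. We extend $u$ across the curve by its Taylor polynomial of degree four in $x$.

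(iii) For $s\le2t_z$ we have $|z|s\le cg(s)/8$, so the strip contains $\{|y|\le7cg(s)/8\}$. Let $v(s,y)=\chi_0(y/(cg(s)))\,u(s,y)$, where $\chi_0$ is smooth, equals 1 on $[-1/2,1/2]$ and vanishes outside $(-3/4,3/4)$. The function $\mathcal Lv=v_s+v_{yy}/2$ is supported in $cg(s)/2\le|y|\le3cg(s)/4$. By (ii), it is bounded by $Cs^{-2}$. In the region considered, Duhamel's formula reads
\[
u(t,x)=\int\phi_{2t_z-t}(y-x)v(2t_z,y)\,dy-\int_t^{2t_z}\!\!\int\phi_{s-t}(y-x)\,\mathcal Lv(s,y)\,dy\,ds.
\]
The $j$th space derivative of the first term is $O(t_z^{-j/2})$. In the second term $|y-x|\ge cs^\gamma/4$, so
\[
|\partial_x^j\phi_{s-t}(y-x)|\le C_js^{-(j+1)/2}\exp(-c^2s^{2\gamma-1}/64).
\]
Since $\gamma<1/2$, this bound multiplied by $s^{-2}$ is integrable at 0. Time derivatives follow from the equation. Finally, let $t\downarrow0$ in $\Psi=\E[u(t,W(t));\tau_W>t]$.\fin

\begin{lemma}\label{L3}
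Under the conditions of Proposition \ref{P1}, for $\theta$ and $\epsilon$ small enough:\\
(i) $\PP[\mathcal B(t)]\le C(\Lambda+t^{10/\kappa})$ for $t\le1$.\\
(ii) $\PP[\tau>k,\ d_k\le\lambda]\le C_z\lambda^{1+\vartheta}$ for $t_k\ge T_0/2$ and $\lambda\ge h$.\\
(iii) Let $a\ge1$. Let $\mathcal S$ be a random set of indices $k<\tau$, all satisfying $d_k\le ah\le\epsilon r_k$, such that $\{k\in\mathcal S\}$ is determined by $\xi_1,\dots,\xi_k$. Then $\E|\mathcal S|\le Ca^2\,\PP[\mathcal S\ne\emptyset]$.
\end{lemma}

\pf{Lemma \ref{L3}}
(i) Consider the blocks $n\le k<2n$, with $n=2^j\max(k_0,1)\le mt$. Apply (\ref{cl3}) to the first $2n$ steps, with $a_n=cm^{1/2-\gamma}n^\gamma/8$ and $p=10/(\kappa(1-2\gamma))$. Choose $\theta\le\min(\theta_p,1)\min\mathcal K/8$, which does not depend on $k_0$. By monotonicity, the terms $n\PP[|\xi|>\theta_pa_n]$ sum to at most $2\Lambda$. The terms $(n/a_n^2)^p\le C(n/m)^{10/\kappa}$ sum to at most $Ct^{10/\kappa}$.

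(ii) We first show that, for $a\ge0$,
\begin{equation}\label{stay}
\PP[\max_{j\le n}S_j\le a]\le C(a+n^{1/\mu})/\sqrt n.
\end{equation}
The correlation argument is borrowed from Denisov et al.\ (2018). Let $\varsigma$ be the first passage time above $a$. Optional stopping gives
\[
\E[a-S_n;\ \varsigma>n]\le a+\E\max_{j\le n}|\xi_j|\le a+Cn^{1/\mu}.
\]
Both $(a-S_n)^+$ and $1_{\varsigma>n}$ decrease in each step. By Harris' inequality, the left side is at least $\PP[\varsigma>n]\,\E|S_n|/2$. H\"older's inequality and (\ref{cl1}) give $\E|S_n|\ge\sqrt n/C$, which proves (\ref{stay}).

We may assume $\lambda\le\min(1,T_0/8)$ and, by symmetry, consider only the upper curve. Let $n=\lceil\lambda m\rceil$, so that $1/\lambda\le n\le k/2$. On $[T_0/4,\infty)$ the curves have slopes at most $C_z$. The event therefore implies $x_{k-j}-x_k\le C_z\lambda$ for all $j\le n$. This condition involves only the last $n$ steps. By (\ref{stay}), applied to these steps in reverse order and with opposite sign, its probability is at most $C_z(\sqrt\lambda+n^{-\vartheta})\le C_z\lambda^\vartheta$. Given these steps, $x_{k-n}$ must lie in an interval of length $\lambda$. By (\ref{cl1}), this has probability at most $C\lambda$.

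(iii) By (\ref{cl2}), there is $C_0\ge1$ such that $\PP[\pm S_n>2a]\ge1/4$ for both signs, where $n=\lceil C_0a^2\rceil$. Let $k\in\mathcal S$. For $\epsilon$ small we have $nh^2\le t_k$. By Lemma \ref{L2}(i), the nearer curve moves by at most $Cnh^2/r_k\le2CC_0\epsilon ah\le ah$ in the next $n$ steps. So $\tau\le k+n$ with conditional probability at least $1/4$. The strong Markov property gives $\PP[|\mathcal S|>jn]\le(3/4)^j\,\PP[\mathcal S\ne\emptyset]$, and we sum over $j\ge0$.\fin

For the historical sample, put
\[
\U=h\sum_{i\le m}\ef(\X_i;\ebo)\varepsilon_i,\qquad\zeta=-\frac{\A^t\B^{-1}\U}\sigma,\qquad V_1=\frac1m\sum_{i\le m}\Big(\frac{\varepsilon_i^2}{\sigma^2}-1\Big).
\]
The quantities $z_m$ and $s_m$ were defined after (\ref{main}).

\begin{lemma}\label{L4}
Suppose (A1)--(A3) and $H_0$, and let $\delta>0$ be small. For large $m$ there are events $\Omega_m$, determined by the historical sample, with the following properties.\\
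(i) $\PP[\Omega_m^c]\le Ch^{\mu-2}$, and $\PP[\Omega_m^c]=o(h^{\mu-2})$. On $\Omega_m$ we have $\|\hat\eb_m-\ebo\|\le Ch\|\U\|$ and $\|\U\|\le\log m$, and $|V_1|$, $|\hat\sigma_m/s_m-1|$, $|\hat\D-\D|$ are at most $\delta$. For every $p>0$, $\E[\|\U\|^p;\Omega_m]\le C_p$.\\
(ii) $z_m=\zeta+hQ_m$, where $\E[|Q_m|;\Omega_m]\le C$ and $Q_m1_{\Omega_m}$ is uniformly integrable. The pair $(\zeta,Q_m)$ converges in law to $(L(\mathbf N),Q(\mathbf N))$, for a centred Gaussian vector $\mathbf N$, a linear form $L$ and a quadratic form $Q$.\\
(iii) $\E[|\hat\sigma_m^2/s_m^2-1-V_1|+(\hat\D-\D)^2;\Omega_m]\le Ch^2$. Also $\E[|\hat\D-\D-V_2|;\Omega_m]=o(h)$, where $V_2$ is the sample mean of a centred square integrable function of $(\X_i,\varepsilon_i)$.\\
The limit statements refer to a fixed error law. The constants $C$ depend on this law only through $\sigma$ and a bound for $\E|\varepsilon_1|^\nu$.
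\end{lemma}

\pf{Lemma \ref{L4}}
(i) Let $\mathcal C_m(\eb)=(2m)^{-1}\sum_{i\le m}[(Y_i-f(\X_i;\eb))^2-\varepsilon_i^2]$. Consider $\mathcal C_m$ on $\Theta$, its Hessian on $\mathcal V$, and the sample means of $\ef$, $\ef\ef^t$ and $H^2$ on $\mathcal V$. Their summands are continuous in $\eb$, with the square integrable envelope $C(1+H^2+|\varepsilon|H)$. By compactness, they are covered by finitely many brackets of any prescribed $L^1$ size. The error enters linearly and is independent of $\X$, so the covering depends on its law only through $\sigma$. By Chebyshev's inequality, all these means are uniformly within any fixed distance of their expectations, with probability $1-O(1/m)$.

Let $\Omega_m$ be this event, for a small enough distance, intersected with $\{|V_1|\le\delta/2,\ \|\U\|\le\log m\}$. Its probability is controlled by (\ref{vbe}) and (\ref{cl2}). The latter also gives $\E[\|\U\|^p;\Omega_m]\le C_p(1+h^{\mu-2}\log^pm)$.

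By (A3), on $\Omega_m$ the estimator lies in a small ball around $\ebo$ on which the Hessian of $\mathcal C_m$ is between $\B/2$ and $2\B$. The gradient of $\mathcal C_m$ at $\ebo$ is $-h\U$. Hence $\hat\ba=(\hat\eb_m-\ebo)/h$ satisfies $\|\hat\ba\|\le C\|\U\|$, and $|\mathcal C_m(\hat\eb_m)|\le Ch^2\|\U\|^2$. Moreover $0\le s_m^2-\sigma^2\le Ch^2\|\U\|^2$. This proves (i) and the assertion on $\hat\sigma_m$ in (iii).

(ii) Let $\mathbf p_i(\eb)=\ef(\X_i;\eb)(Y_i-f(\X_i;\eb))$, and let $\mathbf p(\eb)$ be its expectation. For $\ebo+h\ba\in\mathcal V$ put
\[
\mathbf E_m(\ba)=\sum_{i\le m}\big[\mathbf p_i(\ebo+h\ba)-\mathbf p_i(\ebo)-\mathbf p(\ebo+h\ba)\big].
\]
The functions $\mathbf p_i$ are differentiable, with a square integrable Lipschitz constant. For such a finite-dimensional family, Theorem 2.14.1 of van der Vaart and Wellner (1996) and Lemma 19.31 of van der Vaart (1998) give, respectively,
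\[
\E\sup_{\|\ba\|\le R}\|\mathbf E_m(\ba)\|^2\le CR^2,\qquad
\mathbf E_m(\hat\ba)=h\sum_{i\le m}\big[\dot{\mathbf p}_i(\ebo)-\dot{\mathbf p}(\ebo)\big]\hat\ba+o_{\PP}(1).
\]
The first bound, the Cauchy--Schwarz inequality and (i) yield
\[
\E\big[\|\mathbf E_m(\hat\ba)\|;\ \|\hat\ba\|>2^n,\ \Omega_m\big]\le C\sum_{j\ge n}2^j\,\PP[\|\hat\ba\|>2^j,\Omega_m]^{1/2}\le C2^{-n}.
\]
So $\mathbf E_m(\hat\ba)1_{\Omega_m}$ is bounded in $L^1$ and uniformly integrable.

By (A2) and dominated convergence, there are homogeneous quadratic maps $\mathbf q_1,q_2$ such that
\begin{align*}
\mathbf p(\ebo+\mathbf v)&=-\B\mathbf v+\mathbf q_1(\mathbf v)+o(\|\mathbf v\|^2),\\
\E[f(\X;\ebo)-f(\X;\ebo+\mathbf v)]&=-\A^t\mathbf v+q_2(\mathbf v)+o(\|\mathbf v\|^2).
\end{align*}
The normal equations $\sum_i\mathbf p_i(\hat\eb_m)=0$ and the definition of $z_m$ therefore give, on $\Omega_m$,
\begin{align*}
\B\hat\ba&=\U+h\big[\mathbf q_1(\hat\ba)+\mathbf E_m(\hat\ba)+o(\|\hat\ba\|^2)\big],\\
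\sigma z_m&=-\A^t\hat\ba+h\big[q_2(\hat\ba)+o(\|\hat\ba\|^2)\big].
\end{align*}
Assertion (ii) follows from the joint central limit theorem for $\U$ and $h\sum_i[\dot{\mathbf p}_i(\ebo)-\dot{\mathbf p}(\ebo)]$.

(iii) On $\Omega_m$, the sample means of $\ef$ and $\ef\ef^t$ at $\hat\eb_m$ differ from those at $\ebo$ by at most $Ch\|\hat\ba\|$. This gives the $L^2$ bound for $\hat\D$. The argument used for $\mathbf E_m$ applies to these two families, whose expectations are differentiable in $\eb$. So the differences are linear in $h\B^{-1}\U$, up to $o(h)$ in $L^1(\Omega_m)$. We conclude by Taylor's formula for $(\A,\B)\mapsto\D$.\fin

\begin{lemma}\label{L5}
Let $(\eta_i,\chi_i)$ be i.i.d.\ centred pairs with $\E\eta_1^2=\D^2$ and $\E|\eta_1|^\mu+\E|\chi_1|^{\mu/2}\le M$. Put $\zeta=h\sum_{i\le m}\eta_i$ and $V=h^2\sum_{i\le m}\chi_i$. Let $\varphi$ be smooth with compact support, $|\varphi|\le1/2$ and $\varphi(v)=v$ for $|v|\le1/4$. For $c_m\in\mathcal K$, let $\psi(z,v)=\Psi(z,c_m(1+\varphi(v)),T)$. Then
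\[
|\E\psi(\zeta,V)-F_m(c_m)|\le Ch^{\mu-2}.
\]
If $\mu=3$, the law of the pairs is fixed and $c_m$ converges, the left side is $o(h)$.
\end{lemma}

\pf{Lemma \ref{L5}}
The function $\bar\psi(v)=\E\psi(\D N,v)=F_m(c_m(1+\varphi(v)))$ has two bounded derivatives by Lemma \ref{L1}. Hence
\[
|\E\bar\psi(V)-F_m(c_m)|\le C\,\E\min(|V|,V^2)\le C\,\E|V|^{\mu/2},
\]
and (\ref{vbe}) applies. To compare $\psi$ with $\bar\psi$, let
\[
w(z,v)=\frac1{\D^2\phi_{\D^2}(z)}\int_{-\infty}^z[\psi(y,v)-\bar\psi(v)]\phi_{\D^2}(y)\,dy.
\]
This solves Stein's equation $\D^2w_z-zw=\psi-\bar\psi$. The solution is linear in $\psi$, and satisfies $\|w\|_\infty+\|w_z\|_\infty\le C\|\psi\|_\infty$ and $\|w_{zz}\|_\infty\le C\|\psi_z\|_\infty$ (Chen et al., 2011, Lemma 2.4). So $w$ and $w_z$ are bounded and Lipschitz in $(z,v)$.

Write $\eta=\eta_1$, $\chi=\chi_1$, $\zeta'=\zeta-h\eta$ and $V'=V-h^2\chi$. Since $\E[\zeta w(\zeta,V)]=h^{-1}\E[\eta w(\zeta,V)]$, we have
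\begin{align*}
\E[\psi(\zeta,V)-\bar\psi(V)]={}&\D^2\,\E[w_z(\zeta,V)-w_z(\zeta',V')]-h^{-1}\E\big[\eta\{w(\zeta,V)-w(\zeta,V')\}\big]\\
&-h^{-1}\E\big[\eta\{w(\zeta,V')-w(\zeta',V')-h\eta w_z(\zeta',V')\}\big].
\end{align*}
The first term is $O(h)$. The second is at most $Ch^{-1}\E[|\eta|\min(1,h^2|\chi|)]\le Ch^{\mu-2}\E[|\eta||\chi|^{(\mu-1)/2}]$, and this expectation is bounded by H\"older's inequality. The third is at most $C\E[\eta^2\min(1,h|\eta|)]\le Ch^{\mu-2}$. This proves the first assertion.

Let $\mu=3$. Up to constant factors and an error $O(h)$, the three terms divided by $h$ are the expectations of
\[
\eta\int_0^1w_{zz}(\zeta'+ah\eta,V')\,da,\quad\eta\chi\int_0^1w_v(\zeta,V'+ah^2\chi)\,da,\quad\eta^3\int_0^1(1-a)w_{zz}(\zeta'+ah\eta,V')\,da.
\]
By Lemma \ref{L1} and the formula for $w$, the bounded functions $w_v$ and $w_{zz}$ are continuous in $(z,v,c_m,T)$ wherever $|z|\ne c_m(1+\varphi(v))$. The pair $(\zeta',V')$ is independent of $(\eta,\chi)$ and converges in law to $(\D N,0)$. By dominated convergence, each expectation tends to a multiple of $\E w_{zz}(\D N,0)$ or $\E w_v(\D N,0)$, computed at the limiting parameters. Since $\psi$ is even in $z$, the function $w$ is odd in $z$. Both expectations are therefore zero.\fin

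\subsection{Lemma for Section 4}

\begin{lemma}\label{L6}
Suppose (A1)--(A3) and $H_0$, and let $G$ be the law of $\varepsilon_1/\sigma$. For every $\eta>0$,
\[
\PP\big[\Omega_m,\ \sup_k\mathcal W_\nu(\hat G_{m,k},G)>\eta\big]=o(h).
\]
\end{lemma}

\pf{Lemma \ref{L6}}
Standardization is $\mathcal W_\nu$-continuous at the law of $\varepsilon_1$, so it suffices to treat the clipped residuals themselves. Fix a large $a$. Compare the first $n\ge m$ clipped residuals with the errors $\varepsilon_1,\dots,\varepsilon_n$ clipped to $[-a,a]$. On $\Omega_m$, for large $m$, the $\mathcal W_\nu$ distance between the two empirical laws is at most
\[
Ch\log m\,\Big(\frac1n\sum_{i\le n}H(\X_i)^\nu\Big)^{1/\nu}+\Big(\frac1n\sum_{i\le n}\min(|\varepsilon_i|,2\sigma\log m)^\nu1_{|\varepsilon_i|>a}\Big)^{1/\nu}.
\]
Sample means form reverse martingales. Fix $\eta'>0$. By Doob's $L^1$ inequality, the first term exceeds $\eta'$ for some $n\ge m$ with probability $O((h\log m)^\nu)=o(h)$. By Doob's $L^2$ inequality, the mean in the second term exceeds $\E[|\varepsilon_1|^\nu;|\varepsilon_1|>a]+\eta'$ for some $n\ge m$ with probability $O(m^{-1}\log^{2\nu}m)=o(h)$.

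Apply the same inequality to the cells of a fine finite partition of $[-a,a]$. With probability $1-O(1/m)$, the empirical law of the clipped errors is then within $\eta'$ of their law for all $n\ge m$. This law tends to that of $\varepsilon_1$ in $\mathcal W_\nu$ as $a\to\infty$. Taking $a$ large and $\eta'$ small proves the lemma.\fin

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aue, A., Kirch, C. (2024). The state of cumulative sum sequential changepoint testing 70 years after Page. \emph{Biometrika} 111.

Bastian, P., Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Boniece, B.C., Horv\'ath, L., Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Chen, L.H.Y., Goldstein, L., Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

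Chu, C.-S.J., Stinchcombe, M., White, H. (1996). Monitoring structural change. \emph{Econometrica} 64.

Ciuperca, G. (2013). Two tests for sequential detection of a change-point in a nonlinear model. \emph{J. Statist. Plann. Inference} 143. arXiv:1206.2729.

Denisov, D., Sakhanenko, A., Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. \emph{Ann. Probab.} 46.

Denisov, D., Tarasov, A., Wachtel, V. (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

Fuk, D.Kh., Nagaev, S.V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16.

Ghezzi, F., Rossi, E., Trapani, L. (2024). Fast online changepoint detection. arXiv:2402.04433.

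G\"osmann, J., Kley, T., Dette, H. (2021). A new approach for open-end sequential change point monitoring. \emph{J. Time Series Anal.} 42.

Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.

Horv\'ath, L., Hu\v{s}kov\'a, M., Kokoszka, P., Steinebach, J. (2004). Monitoring changes in linear models. \emph{J. Statist. Plann. Inference} 126.

Hu\v{s}kov\'a, M., Kirch, C. (2012). Bootstrapping sequential change-point tests for linear regression. \emph{Metrika} 75.

Keener, R. (2013). Improving Brownian approximations for boundary crossing problems. \emph{Bernoulli} 19. arXiv:1301.7625.

Kirch, C. (2008). Bootstrapping sequential change-point tests. \emph{Sequential Anal.} 27.

Ladyzhenskaya, O.A., Solonnikov, V.A., Ural'tseva, N.N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

Nagaev, S.V. (1970). On the speed of convergence in a boundary problem, I, II. \emph{Theory Probab. Appl.} 15.

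Petrov, V.V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

Pyke, R., Root, D. (1968). On convergence in $r$-mean of normalized partial sums. \emph{Ann. Math. Statist.} 39.

Sakhanenko, A.I. (1974). On the speed of convergence in a boundary problem. \emph{Teor. Veroyatnost. i Primenen.} 19.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\end{document}
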